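# Growth Laws for the Selected Number of Clusters in a Semiparametric Clusterwise Index Distribution Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how many clusters are selected by the two semiparametric information criteria of Teng and Chiang (2025) when the partition is fitted to the data. Existing theory gives consistency under a hypothesis on the fitted partitions. We show that, when the goodness-of-fit terms are minimized, the selected numbers are asymptotic to $n^{2/5}\{B/(3\log n)\}^{1/2}$ and $n^{2/5}\{B/(2\log n)\}^{1/2}$, whatever the true number of clusters. The constant $B$ is a mean squared Hellinger affinity and equals one for pure noise. A second mechanism appears at small bandwidths, where $k$ labels reduce the leave-one-out error to the exact order $k^{-2}$ instead of $k^{-1}$. If bandwidths down to $n^{-\alpha}$ are admitted, the growth exponent for the first criterion is the median of $4/15$, $1-\alpha$, and $2/5$. Divergence persists for the residual-based and heuristic fits used in practice, and under bounded intercepts.

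## 1 Introduction

The number of latent subgroups is often the main finding of a clustered regression analysis. Teng and Chiang (2025), for example, report two clusters among 407 property transactions, two among 296 patients in a heart disease study, and five among 2,054 participants in an AIDS trial. In their clusterwise index distribution (CID) model, the response distribution is an unknown function of a cluster-specific linear index. The number of clusters is chosen by one of two semiparametric information criteria (SPIC). Each adds a penalty of order $kn^{-4/5}\log n$ to a leave-one-out measure of fit.

The consistency theorem for these criteria assumes that, for every candidate $k$, the fitted partition agrees with an underlying partition with probability tending to one. The December 2026 revision of that paper retains this hypothesis. So do Teng et al. (2026) in a companion model for the mean, noting that their other assumptions need not imply it when $k$ differs from the true number. We ask what the criteria select when the partition is simply chosen to fit the data.

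Information criteria can be consistent when they use the marginal mixture likelihood (Keribin, 2000), or when each subject supplies a growing number of observations (Cytrynbaum, 2020). With one observation per subject, treating the labels as parameters biases the estimators (Bryant and Williamson, 1978). The best within-cluster distortion also keeps falling with $k$, a fact that Sugar and James (2003) use to choose the number of clusters. Its decay is described by high-resolution quantization theory (Zador, 1982; Graf and Luschgy, 2000), which Liu and Belkin (2016) extended to Bregman divergences.

Quantization theory suggests our first result, and the functional $(\int\sqrt f)^2$ below is the one that appears in Zador's theorem. That theory, however, concerns a population distortion and $k$ fixed centers. Here $k$ grows polynomially with $n$, the labels are optimized on the sample, and each observation is predicted by a leave-one-out smoother that pools all clusters. We find that the quantization rate holds for this problem only above a bandwidth threshold.

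Our contribution has three parts. First, we obtain the growth of the selected number for both criteria, including the constants. Second, we show that below the threshold the minimal leave-one-out error has order $k^{-2}$, and we determine the growth exponent of the first criterion for every bandwidth range. Third, we prove that divergence requires neither global optimization nor unbounded coefficients.

Section 2 defines the model and the criteria. Section 3 states the growth laws, and Section 4 treats implemented fitting procedures. Section 5 compares the formulas with the published analyses, and Section 6 discusses what remains open. Assumptions and proofs are collected in the Appendix.

## 2 Clusterwise Model and Information Criteria

Let $\{(X_i,Y_i)\}_{i=1}^n$ be a random sample with a continuous response. Write $X=(S,Z)$, where $S$ is a factor with finitely many levels, possibly only one, and $Z\in\mathbb R^p$. Let $\mathcal X$ be the support of $X$, and let $F$ and $\widehat F$ be the marginal and empirical distribution functions of $Y$.

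### 2.1 Clusterwise Index Distribution Model

In cluster $\ell$, the CID model specifies the conditional distribution function
$$G\big(y,\;a_{\ell S}+\theta_\ell^\top Z\big),$$
where $G$ is unknown and common to all clusters. The intercepts are real numbers, the slopes lie in a compact set $\Theta$, and $\gamma$ denotes all these coefficients.

The *parallel specification* imposes $\theta_1=\dots=\theta_k=\theta$. It is the form fitted in all simulations and applications of Teng and Chiang (2025), with $S$ representing the riverbank, disease status, or treatment arm. The *general specification* lets the slopes vary freely in $\Theta$. We do not require the data to follow either model.

### 2.2 Semiparametric Information Criteria

A *configuration* $\omega=(\mathcal G,\gamma,h)$ consists of a partition of the observations, coefficients, and a bandwidth $h>0$. Let $\Omega_k$ be the set of configurations with at most $k$ clusters and
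$$\underline h_n:=h_ln^{-\alpha}\le h\le h_un^{-1/8}. \tag{2.1}$$
Here $h_l,h_u>0$ and $1/5\le\alpha\le\infty$. The value $\alpha=1/5$ gives the range assumed by Teng and Chiang (2025), and $\alpha=\infty$ removes the lower limit.

Let $t_i$ be the index of observation $i$ in its assigned cluster. For a kernel $K$ and $j\ne i$, put
$$K_{ij}=K\Big(\frac{t_i-t_j}{h}\Big),\qquad D_i=\sum_{j\ne i}K_{ij},\qquad w_{ij}=\frac{K_{ij}}{D_i},\qquad \widehat G_i(y)=\sum_{j\ne i}w_{ij}I(Y_j\le y),$$
with $w_{ii}=0$ and $0/0=0$. The goodness-of-fit terms of the two criteria are
$$L_s(\omega)=\frac1n\sum_{i=1}^n\int\rho_s\big(|I(Y_i\le y)-\widehat G_i(y)|\big)\,d\widehat F(y),\qquad s=1,2,$$
where $\rho_1(r)=r^2$ and $\rho_2(r)=-\log(1-r)$. Following the original definition, $\rho_2(1)=0$. We study
$$\mathrm{SPIC}_s(k)=L_s^*(k)+k\lambda_s,\qquad L_s^*(k)=\inf_{\omega\in\Omega_k}L_s(\omega),\qquad \lambda_1=\frac{\log n}{2n^{4/5}},\quad \lambda_2=\frac{\log n}{n^{4/5}}.$$
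Let $\hat k_s$ be any minimizer over $1\le k\le\bar k=\lfloor\sqrt{n/\log n}\rfloor$.

The quantity $L_1$ is $2/n$ times the pseudo sum of integrated squares. Teng and Chiang (2025) use it to estimate coefficients, accept heuristic updates, and choose the tuning parameter. Minimizing it over $(\mathcal G,\gamma)$ is their separation penalty problem with an infinite penalty. They evaluate both criteria at an algorithmic fit, whereas Section 3 lets each criterion minimize its own term. Algorithmic fits are treated in Section 4.

## 3 Growth of the Selected Number of Clusters

Let $f(u|x)$ be the conditional density of $U=F(Y)$ given $X=x$, and put $f_\theta(u)=E[f(u|X)\mid S,\theta^\top Z]$. Define
$$B(\theta)=E\Big[\Big(\int_0^1\sqrt{f_\theta(u)}\,du\Big)^2\Big],\qquad B_*=\inf_{\theta\in\Theta}B(\theta),\qquad B_0=E\Big[\Big(\int_0^1\sqrt{f(u|X)}\,du\Big)^2\Big].$$
The inner integrals are Hellinger affinities between conditional and marginal response distributions, and $-\log B_0$ is the information of order $1/2$ of Sibson (1969). We have $0<B_0\le B_*\le1$. Moreover, $B_0=B_*$ if $Y$ depends on $X$ only through $(S,\theta^\top Z)$ for some $\theta\in\Theta$. Both constants equal one if $Y$ is independent of $X$.

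### 3.1 Exact Growth at Conventional Bandwidths

Set
$$k_{1n}=\frac{n^{2/5}}{\sqrt{3\log n}},\qquad k_{2n}=\frac{n^{2/5}}{\sqrt{2\log n}}.$$

**Theorem 1.** *Suppose that assumptions A1–A3 hold and $\alpha<3/5$. In the parallel specification,*
$$\frac{\hat k_s}{k_{sn}}\stackrel{p}{\longrightarrow}\sqrt{B_*},\qquad s=1,2.$$
*In the general specification, $|\hat k_s/k_{sn}-\sqrt{B_*}|\le\sqrt{B_*-B_0}+o_p(1)$.*

*Proof.* See Appendix A.4. ∎

The order of growth is therefore the same in both specifications, and so is the constant when $B_0=B_*$. The true number of clusters affects only the constant. In the parallel specification, $\hat k_2/\hat k_1$ converges to $\sqrt{3/2}$ for every distribution satisfying the assumptions.

The optimal fit is asymptotically attained by clusters that are thin bands of response values. Widely separated intercepts allow the unknown $G$ to represent each band separately. The resulting errors are asymptotically $B_*/(6k)$ and $B_*/(2k)$, and balancing them against the penalties gives the theorem. The main work is to show that no other choice of labels, coefficients, and bandwidth does better.

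### 3.2 Phase Transitions at Small Bandwidths

Leaving out an observation usually protects against undersmoothing. The protection is weaker when the labels are also optimized. Write $\xi_n\asymp_p c_n$ if both $\xi_n/c_n$ and $c_n/\xi_n$ are $O_p(1)$.

**Theorem 2.** *Under assumptions A1–A3 and B1–B2, the following hold in either specification.*

*(a) If $\alpha=\infty$, then $L_1^*(k)\asymp_p k^{-2}$ along every sequence with $\log^2n\le k\le\bar k$.*

*(b) If $3/5\le\alpha\le11/15$, then $\hat k_1=O_p(n^{1-\alpha})$ and $P(\hat k_1\ge h_ln^{1-\alpha}/\log^2n)\to1$.*

*(c) If $11/15<\alpha\le\infty$, then $\hat k_1\asymp_p n^{4/15}(\log n)^{-1/3}$.*

*Proof.* See Appendix A.5. ∎

Together, Theorems 1 and 2 give
$$\frac{\log\hat k_1}{\log n}\stackrel{p}{\longrightarrow}\operatorname{median}\Big\{\frac4{15},\;1-\alpha,\;\frac25\Big\}.$$

The rate $k^{-2}$ is attained by exploiting the fact that all clusters share $G$. Take about $k^2$ observations with adjacent values of $\theta^\top Z$, and pair those that are neighbors in the response ordering. Partners then differ in $U$ by about $k^{-2}$. If the window is cut into $k$ cells, the partners lie $d$ cells apart for some $d<k$. Assigning them to two clusters whose intercepts differ by $d$ cell widths brings their indices together, so that each predicts the other. Only $O(k)$ intercepts are needed for the whole sample.

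**Remark 1.** Theorem 2 concerns only the first criterion because the second degenerates as $h\to0$. When no observation has a neighbor, the convention $\rho_2(1)=0$ makes $L_2$ vanish.

## 4 Implemented Fitting Procedures

Suppose that an arbitrary procedure returns $\omega_k\in\Omega_k$ for each $k\le\bar k$, and let $\tilde k$ minimize $L_1(\omega_k)+k\lambda_1$. Given preliminary fitted values $\hat\mu_i$, let $\bar{\mathcal G}^k$ be an optimal $k$-means partition of the residuals $Y_i-\hat\mu_i$. Consider the condition that, for each fixed $k$ and some possibly data-dependent $h$ satisfying (2.1),
$$L_1(\omega_k)\le\inf_\gamma L_1(\bar{\mathcal G}^k,\gamma,h)+o_p(1). \tag{4.1}$$
The residual-based fit of Teng and Chiang (2025), in its version with $k$-means on scalar residuals, satisfies (4.1) by definition. So does their heuristic solution, which starts there and accepts only improvements.

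**Theorem 3.** *Suppose that assumptions A1–A3 hold and $\alpha=1/5$. The following hold in either specification.*

*(a) If $L_1(\omega_k)=O_p(1/k)$ at $k=\lceil k_{1n}\rceil$, then $\tilde k\asymp_p k_{1n}$. Cutting the sample into $k$ equal blocks of response ranks, with widely separated intercepts, achieves this bound.*

*(b) Under (4.1) and assumption C1, $\tilde k\to\infty$ in probability. The same is true if $\lambda_1$ is replaced by any positive sequence tending to zero.*

*(c) If all intercepts are confined to a fixed interval $[-a_0,a_0]$ with $a_0>0$, then $P(\hat k_1\ge cn^{1/5})\to1$ for some $c>0$.*

*Proof.* See Appendix A.6. ∎

By part (a), a fitting algorithm can make the first criterion consistent only if it fits much worse than sorting the responses does.

## 5 Applications

The table compares the numbers of clusters reported by Teng and Chiang (2025) for their refined fits with the asymptotic values for a response independent of the covariates.

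| Study | $n$ | Reported | $k_{1n}$ | $k_{2n}$ |
|---|---|---|---|---|
| Cleveland Heart Disease | 296 | 2 | 2.4 | 2.9 |
| Real estate valuation | 407 | 2 | 2.6 | 3.2 |
| ACTG 175 | 2,054 | 5 | 4.4 | 5.4 |

Dependence on the covariates multiplies the last two columns by $\sqrt{B_*}\le1$. These are asymptotic formulas evaluated at moderate sample sizes, and we have not reanalyzed the data. They do not show that subgroups are absent, but they indicate that similar counts would be expected without any subgroups.

The formulas also suggest why divergence is hard to see in the original simulations. Those use two or three true clusters and $n\le400$, where $k_{1n}\le2.6$ and $k_{2n}\le3.2$. At $n=10^5$, the values are about 17 and 21. The reported tendency of the second criterion to select more clusters agrees with the limiting ratio $\sqrt{3/2}$.

## 6 Discussion

With fitted labels, the selected number of clusters measures how finely the penalty allows the response to be quantized. The penalty is calibrated to the error in estimating $G$, while the gain from choosing $n$ labels does not vanish as $n$ grows. Another vanishing penalty therefore does not restore consistency. Nor does leaving out one observation remove the gain, because the label of that observation still carries information about its response.

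Several points remain open. We have not determined the constant in the general specification when $B_0<B_*$, the logarithmic factor in Theorem 2(b), or the exact order under bounded intercepts. The output of the iterative separation penalty algorithm, and its Bayes-rule refinement, are covered only when they meet one of the fit conditions of Theorem 3.

## References

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* **9**, 323–375.

Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* **65**, 273–281.

Cytrynbaum, M. (2020). Blocked clusterwise regression. arXiv:2001.11130.

Devroye, L. P. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics* **8**, 231–239.

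Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A* **62**, 49–66.

Liu, C. and Belkin, M. (2016). Clustering with Bregman divergences: an asymptotic analysis. *Advances in Neural Information Processing Systems* **29**, 2351–2359.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I* **316**, 573–577.

Sibson, R. (1969). Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **14**, 149–160.

Sugar, C. A. and James, G. M. (2003). Finding the number of clusters in a dataset: an information-theoretic approach. *Journal of the American Statistical Association* **98**, 750–763.

Teng, J.-C. and Chiang, C.-T. (2025). Unsupervised learning in a general semiparametric clusterwise index distribution model. arXiv:2509.24987. Revised December 2026 as *A general semiparametric class-specific index distribution model with latent class memberships*.

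Teng, J.-C., Fan, S.-H., Chiang, C.-T., and Lim, A. (2026). Efficient estimation and consistent class number selection for semiparametric class-specific index regression. arXiv:2611.10401.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* **133**, 167–178.

Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory* **28**, 139–149.

## Appendix

### A.1 Notation

The terms $L_s$ depend on the responses only through their ranks $R_i$. We therefore write $\widehat G_i$ and $\widehat F$ on the scale of $U_i=F(Y_i)$, and put $r_i(u)=|I(U_i\le u)-\widehat G_i(u)|$. We scale the kernel so that $K(0)=1$, and let $K_0=K(1/2)$. For $0<t<1$, define
$$\Phi_s(t)=\min_{0<z<1}\{t\rho_s(1-z)+(1-t)\rho_s(z)\},\qquad \kappa_s=\int_0^1\Phi_s(t)\,dt.$$
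The minimum is attained at $z=t$. Hence $\kappa_1=1/6$, $\kappa_2=1/2$, and $k_{sn}=(\kappa_s/\lambda_s)^{1/2}$.

Given a configuration, cut the index axis into half-open *bins* of length $h/2$. Let $m_i$ be the number of indices in the bin of $t_i$, and $N_i$ the number in the nine bins centered on it. We denote the empirical measure of $(X_i,U_i)$ by $P_n$. Probabilities of events involving infima are outer probabilities where necessary.

### A.2 Assumptions

- **A1.** $K(t)\propto(1-t^2)_+^\nu$ for an integer $\nu\ge1$.
- **A2.** $\mathcal X$ and $\Theta$ are compact.
- **A3.** $F$ is continuous, and $f(u|x)$ is continuous and positive on $(0,1)\times\mathcal X$.
- **B1.** $f$ is bounded above and away from zero.
- **B2.** For some $\theta\in\Theta$, the support of $\theta^\top Z$ is a compact interval on which its density is bounded above and away from zero.
- **C1.** $EY^2<\infty$, and $n^{-1}\sum_i\{\hat\mu_i-\mu(S_i,\check\theta^\top Z_i)\}^2\to0$ in probability for a continuous function $\mu$ and a possibly random $\check\theta\in\Theta$.

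Assumption A1 includes the Epanechnikov, biweight, and triweight kernels. Assumption A3 allows Gaussian mixtures with continuous means and membership probabilities. Assumption C1 does not require the preliminary model to be correct.

### A.3 Technical Lemmas

For $0\le\delta<1/4$, let $J=[\delta,1-\delta]$. For a $\sigma$-field $\mathcal F\subset\sigma(X)$, put
$$f_{\mathcal F}(u)=E[f(u|X)\mid\mathcal F],\qquad B^\delta(\mathcal F)=E\Big[\Big(\int_J\sqrt{f_{\mathcal F}}\Big)^2\Big].$$
Then
$$B^\delta(\mathcal F)\ge B^\delta(\mathcal F')\ge B^0(\mathcal F')-4\delta\qquad\text{for }\mathcal F\subset\mathcal F'. \tag{A.1}$$
For the first inequality, take the expectation given $\mathcal F$ in
$$\Big(\int_J\sqrt{f_{\mathcal F'}}\Big)^2\le\int_J\sqrt{f_{\mathcal F}}\ \int_J\frac{f_{\mathcal F'}}{\sqrt{f_{\mathcal F}}}.$$
For the second, note that $\int_0^1\sqrt{f_{\mathcal F'}}\le1$ and that $E\int_{J^c}\sqrt{f_{\mathcal F'}}\le2\delta$ by Jensen's inequality.

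Let $\mathcal A$ be the class of sets that restrict $S$ to a subset of its levels, $Z$ to a box, some $\theta^\top Z$ to an interval, and $U$ to an interval. This class has finite VC dimension. By the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1), with probability tending to one,
$$|P_n(A)-P(A)|\le C\big[\max\{P_n(A),P(A)\}\,n^{-1}\log n\big]^{1/2}\qquad\text{for all }A\in\mathcal A.$$
Put $\zeta_n=(\log n)^{-1/4}$ and $\tau_n=(\log n)^{3/2}/n$. It follows that, with probability tending to one,
$$|P_n(A)-P(A)|\le\zeta_nP(A)+\tau_n\qquad\text{for all }A\in\mathcal A. \tag{A.2}$$

The first lemma is deterministic. Its covering argument is of the kind used by Devroye and Wagner (1980).

**Lemma A.1.** *Under A1–A2, every configuration in $\Omega_k$ has the following properties.*

*(i) The number of occupied bins is $O(k/h)$. Moreover, $K_0(m_i-1)\le D_i\le N_i$ and $\sum_iN_i/m_i\le9n$.*

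*(ii) $\sum_iw_{ij}\le10/K_0$ for every $j$.*

*(iii) If $i\ne i'$ and $|t_i-t_{i'}|\le\eta h\le h/2$, then $\sup_u|\widehat G_i(u)-\widehat G_{i'}(u)|\le(2\nu\eta N_i+2)/D_i$.*

*(iv) $L_1\le n^{-2}\sum_{i,j}w_{ij}|R_i-R_j|+O\{k/(nh)\}$.*

*Proof.* For each cluster and level of $S$, the indices lie in an interval of bounded length. Two points in one bin have $K_{ij}\ge K_0$, and $N_i$ counts every point within $2h$ of $t_i$. The sum $\sum_iN_i/m_i$ counts each observation at most nine times. This proves (i).

For (ii), only five bins can contribute. A bin with $m\ge2$ points contributes at most $m/\{K_0(m-1)\}$, and a bin with one point contributes at most one.

For (iii), the kernel has Lipschitz constant $2\nu$. The two unnormalized weight vectors thus differ in $\ell_1$ norm by at most $2\nu\eta N_i+2$, where the last term accounts for the omitted observations. After normalization, their total variation distance is at most this quantity divided by $D_i$.

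For (iv), apply Jensen's inequality when $D_i>0$, using $\int\{I(U_i\le u)-I(U_j\le u)\}^2d\widehat F(u)=|R_i-R_j|/n$. An observation with $D_i=0$ is alone in its bin and has loss at most one. ∎

**Lemma A.2.** *Assume A1–A3, and let $k\to\infty$ with $k\le n\underline h_n/\log^2n$. Uniformly over $\omega\in\Omega_k$, we have $kL_s(\omega)\ge\kappa_sB(\theta)-o_p(1)$ in the parallel specification, and $kL_s(\omega)\ge\kappa_sB_0-o_p(1)$ in the general specification.*

*Proof.* Fix $\delta>0$ and then a small $\varepsilon\in(0,1/4)$. Work on the event (A.2) and omit the subscript $s$. All bounds below are uniform over $\Omega_k$. Constants in terms written $O(\varepsilon)$ may depend on $\delta$ but not on $\varepsilon$. Note that $k/h=o(n)$ and $k\tau_n/h\to0$.

*Step 1: groups with nearly equal predictors.* Put $\eta=K_0\varepsilon^2/(8\nu)$. Call $i$ regular if $N_i\le m_i/\varepsilon$ and $m_i\ge1/\eta$. By Lemma A.1(i), at most $\{9\varepsilon+o(1)\}n$ observations are irregular.

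For each cluster $\ell$, cut $\mathcal X$ into $O(1/h)$ cells according to the level of $S$ and the interval of length $\eta h$ that contains $\theta_\ell^\top Z$. In the general specification only, subdivide these cells by a fixed grid of boxes. Choose the grid so that $f(u|x)\le(1+\varepsilon)f(u|x')$ whenever $u\in J$ and $x,x'$ share a cell. Cells of probability zero contain $o(n)$ observations in total and are ignored.

From the members of cluster $\ell$ in a cell $T$, remove those with the smallest and largest responses. Then remove the irregular members and those with $U_i\notin J$. Call a nonempty remainder a group $g$. Let $p_g=|g|/n$, and let $G_g$ and $Q_g$ be the empirical distribution and quantile functions of its values $U_i$.

By Lemma A.1(iii), the predictors $\widehat G_i$, $i\in g$, differ from one another by at most $\varepsilon$. Also $r_i(u)<1$ for all $u$, because the two removed extremes have positive weight. The average of $\rho(r_i(u))$ over $g$ is therefore at least $\Phi^\varepsilon(G_g(u))$, where
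$$\Phi^\varepsilon(t)=\min_{0\le z\le1}\big\{t\rho\big((1-z-\varepsilon)_+\big)+(1-t)\rho\big((z-\varepsilon)_+\big)\big\}.$$
This function is continuous and concave, vanishes at 0 and 1, and satisfies $\min(t,1-t)/16\le\Phi^\varepsilon(t)\le1$. It increases to $\Phi$ as $\varepsilon\downarrow0$, so $\kappa^\varepsilon:=\int_0^1\Phi^\varepsilon\to\kappa$.

The superlevel sets of $\Phi^\varepsilon\circ G_g$ are intervals. Applying (A.2) to them gives
$$L\ge(1-\zeta_n)\sum_gC_g-\tau_n,\qquad C_g=p_g\int_0^1\Phi^\varepsilon(G_g(u))\,du. \tag{A.3}$$
We may assume $\sum_gC_g\le1/k$, since otherwise the conclusion follows from $\kappa\le1/2$.

*Step 2: the cost of one group.* Choose $d_0>0$ so that $f(u|x)\le(1+\varepsilon)f(u'|x)$ for all $x$ and all $u,u'\in J$ with $|u-u'|\le d_0$. A group with $Q_g(1-\varepsilon)-Q_g(\varepsilon)>d_0$ has $C_g\ge p_g\varepsilon d_0/16$. Such groups have total mass $O(1/k)$. Groups with $p_g<\tau_n/\varepsilon$ have total mass $O(k\tau_n/h)$. Discard both kinds.

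For a cell $T$, put $f_T(u)=E[f(u|X)\mid X\in T]$. For a remaining group in that cell, put $f_g=f_T(Q_g(1/2))$. If $\varepsilon\le t<t'\le1-\varepsilon$, then (A.2) gives, for large $n$,
$$p_g(t'-t)\le P_n\big(T\times[Q_g(t),Q_g(t')]\big)\le(1+\varepsilon)^2P(T)f_g\{Q_g(t')-Q_g(t)\}+\varepsilon p_g.$$
Consequently, for all $0<t\le t'<1$,
$$Q_g(t')-Q_g(t)\ge\frac{p_g(t'-t-3\varepsilon)}{(1+\varepsilon)^2P(T)f_g}.$$
If $\{\Phi^\varepsilon\ge z\}=[t,t']$, then $\{\Phi^\varepsilon\circ G_g\ge z\}$ contains $[Q_g(t),Q_g(t'))$. Integrating over $z$ yields
$$C_g\ge\frac{\kappa'p_g^2}{P(T)f_g},\qquad \kappa'=\frac{\kappa^\varepsilon-3\varepsilon}{(1+\varepsilon)^2}. \tag{A.4}$$

*Step 3: summation.* Let $b_T=\int_J\sqrt{f_T}$ and $\psi_T(u)=b_Tf_T(u)^{-1/2}I(u\in J)$. The functions $\psi_T$ are bounded by a constant depending only on $\delta$. Write $T_g$ for the cell of a group and $T_i$ for the cell of an observation in its own cluster. By (A.4) and the Cauchy–Schwarz inequality,
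$$\kappa'\Big(\sum_gp_gb_{T_g}f_g^{-1/2}\Big)^2\le\Big(\sum_gC_g\Big)\Big(\sum_gP(T_g)b_{T_g}^2\Big). \tag{A.5}$$
At least a fraction $1-2\varepsilon$ of each group lies in $[Q_g(\varepsilon),Q_g(1-\varepsilon)]$. The removed observations with $U_i\in J$ have mass at most $9\varepsilon+o(1)$. Hence
$$\sum_gp_gb_{T_g}f_g^{-1/2}\ge\frac1n\sum_i\psi_{T_i}(U_i)-O(\varepsilon)-o(1). \tag{A.6}$$

In the parallel specification, all clusters have the same cells. Put $\beta=\sum_TP(T)b_T^2$, so that the last factor of (A.5) is at most $k\beta$. Split $J$ into finitely many intervals of length at most $d_0$, and apply (A.2) to their products with the cells. Since $\int\psi_Tf_T=b_T^2$, the right side of (A.6) is at least $\beta-O(\varepsilon)-o(1)$. By (A.1), $\beta\ge B(\theta)-4\delta$.

In the general specification, put $\beta=B^\delta(\sigma(X))\ge B_0-4\delta$. For $x\in T$, the functions $f_T$ and $f(\cdot|x)$ agree on $J$ within a factor $1+\varepsilon$. The last factor of (A.5) is thus at most $(1+\varepsilon)k\beta$. Replacing $f_{T_i}$ by $f(\cdot|X_i)$ and using the law of large numbers, the right side of (A.6) is at least $\beta-O(\varepsilon)-o_p(1)$.

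In both cases, (A.5) and the inequality $(\beta-e)_+^2/\beta\ge\beta-2e$ give $k\sum_gC_g\ge\kappa'\beta-O(\varepsilon)-o_p(1)$. Substitute this into (A.3), and let $\varepsilon\downarrow0$ and then $\delta\downarrow0$. ∎

**Lemma A.3.** *Under A1–A3, if $k\to\infty$ and $k\le n^{2/5}$, then $kL_s^*(k)\le\kappa_sB_*+o_p(1)$.*

*Proof.* Fix $\theta\in\Theta$ and $\varepsilon\in(0,1)$, put $V=\theta^\top Z$, and work on (A.2).

*Step 1: construction.* The density $\varphi_*=\sqrt{f_\theta}/\int\sqrt{f_\theta}$ satisfies $E[1/\varphi_*(U)]=B(\theta)$. Approximate it in $L^1(dP\,du)$ by conditional densities that are continuous on $[0,1]$ and depend on $X$ through finitely many cells. Each cell fixes $S$ and restricts $V$ to an interval whose endpoints are not atoms of $V$. Mix the approximations with the uniform density in proportions $1-\varepsilon$ and $\varepsilon$. By bounded convergence, one of the resulting densities $\varphi\ge\varepsilon$ satisfies
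$$E\big[1/\varphi(U|X)\big]\le B(\theta)/(1-\varepsilon)+\varepsilon. \tag{A.7}$$

Let $h_0=n^{-1/6}$ and $k'=\lfloor(1-\varepsilon)k\rfloor$. Call $i$ a buffer observation if $V_i$ is within $2h_0$ of a cell endpoint. These observations form a fraction $o_p(1)$ of the sample.

In each cell, cut $[0,1]$ into $k'$ intervals of equal $\varphi$-mass. Label a non-buffer observation by the number of the interval containing $U_i$. Label the buffer observations in the same way, using the other $k-k'$ labels and intervals of equal length. Let $\Delta_i$ be the interval used for observation $i$. All these intervals have length of exact order $1/k$.

Use the slope $\theta$, and separate the intercepts so widely that different combinations of label and level never interact. Fewer than $n^2$ distances $|V_i-V_j|$ exist, so we can choose $h\in[h_0,2h_0]$ with none of them in $(h-h_0/n^2,h)$. Every positive $K_{ij}$ is then at least $(2n^2)^{-\nu}$, and $\rho(r_i(u))=O(\log n)$ for all $i$ and $u$. Because of the buffers, $K_{ij}>0$ implies $\Delta_i=\Delta_j$. Thus $r_i$ vanishes outside $\Delta_i$ whenever $D_i>0$.

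*Step 2: uniform integrability.* Call $i$ exceptional if $m_i<\log^2n$, or if its response is the smallest or largest in its bin. Exceptional observations contribute $O\{k\log^3n/(nh)\}=o(1/k)$ to $L$.

Fix a bin and a value $u$. If $i$ is not exceptional, the number $j$ of members of its bin on its side of $u$ is at least two. Hence $1-r_i(u)\ge K_0j/(2N_i)$. Since $\rho(r)\le-\log(1-r)$ and $\log^2x\le x$ for $x\ge1$, the sum of $\rho(r_i(u))^2$ over the nonexceptional members of the bin is at most $4N_i/K_0$. Lemma A.1(i) and $\widehat F(\Delta_i)=O(1/k)$ now give
$$\frac1n\sum_{i\text{ nonexceptional}}\int\rho(r_i(u))^2\,d\widehat F(u)=O(1/k). \tag{A.8}$$

*Step 3: the main term.* Fix $\delta>0$. For $u\in\Delta_i$, let $\xi\in[0,1]$ be the relative position of $u$ in $\Delta_i$. Call $(i,u)$ typical if $i$ is neither exceptional nor a buffer observation, $\Delta_i\subset J$, and $\xi\in J$. The other pairs with $u\in\Delta_i$ and $i$ nonexceptional have mass $O(\delta/k)+o_p(1/k)$ under $n^{-1}\sum_i d\widehat F$. By (A.8) and the Cauchy–Schwarz inequality, they contribute $O(\sqrt\delta/k)+o_p(1/k)$, with a constant free of $\delta$.

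If $\Delta_i\subset J$, then $f(\cdot|x)$ is constant on $\Delta_i$ up to a factor $1+o(1)$, uniformly in $x$. Write $K=\int_0^1I(K>z)\,dz$ and apply (A.2) for each $z$. For typical pairs, this gives
$$\frac1n\sum_{j\ne i}K_{ij}I(U_j\le u)=\{1+o(1)\}\xi\pi_i+O(\tau_n),\qquad \frac{D_i}{n}=\{1+o(1)\}\pi_i+O(\tau_n),$$
where $\pi_i$ does not depend on $u$. Since $D_i\ge K_0(\log^2n-1)$, we have $\tau_n=o(\pi_i)$. Thus $\widehat G_i(u)=\xi+o(1)$ uniformly.

Again by (A.2), a fraction $\xi+o(1)$ of the non-buffer observations with a given cell and interval have $U_i\le u$. Also, the restriction of $\widehat F$ to that interval is asymptotically uniform, with mass $\{1+o(1)\}|\Delta_i|$. The typical pairs therefore contribute at most
$$\frac{\kappa+o(1)}{n}\sum_{i\text{ non-buffer}}|\Delta_i|\le\frac{\kappa+o(1)}{k'}\cdot\frac1n\sum_i\frac1{\varphi(U_i|X_i)}.$$
Apply the law of large numbers and (A.7). Then let $\delta\downarrow0$, let $\varepsilon\downarrow0$, and take the infimum over $\theta$. ∎

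**Lemma A.4.** *Under A1–A3 and B1, there is $c>0$ such that, for every $\alpha$, with probability tending to one, $L_1^*(k)\ge c/k^2$ for all $k\le\bar k$.*

*Proof.* Add a vertex $0$ with $R_0=n+1$, and put $w_{i0}=I(D_i=0)$. Every row of $w$ now sums to one. Let $d_i=n\int r_i^2\,d\widehat F$, so that $\sum_id_i=n^2L_1$.

If the vertices with $R_j\ge R_i+d$ have weight at least $1/4$ in row $i$, for a positive integer $d$, then $d_i\ge d/16$. The same holds for the vertices with $R_j\le R_i-d$. Therefore
$$\sum_jw_{ij}I\big(|R_i-R_j|\le16d_i\big)\ge1/2. \tag{A.9}$$

Round the weights up to $\bar w_{ij}=\lceil nw_{ij}\rceil/n$. The rows of $\bar w$ sum to at most two. To count these matrices, we use the following bound (Warren, 1968; Pollack and Roy, 1993): $m\ge d$ real polynomials of degree at most $D$ in $d$ variables have at most $(CDm/d)^d$ sign vectors in $\{-,0,+\}^m$.

Fix the covariates and labels, so that $(\gamma,h)$ has dimension $O(k)$. The signs of the linear functions $t_i-t_j-h$ determine which $K_{ij}$ are positive. Given these signs, $\bar w$ is determined by the signs of
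$$h^{2\nu}(nK_{ij}-lD_i),\qquad 0\le l\le n,$$
which are polynomials of degree at most $2\nu$. Allowing all labels, there are at most $k^nn^{O(k)}\le(2k)^n$ matrices for $k\le\bar k$ and large $n$. This list depends only on the covariates.

For $0<x\le1/(64e)$, define
$$\Xi(\bar w)=\sum_\phi\Big(\prod_{i=1}^n\bar w_{i\phi(i)}\Big)\,I\Big(\sum_i|R_i-R_{\phi(i)}|\le16n^2x\Big),$$
where $\phi$ ranges over maps from $\{1,\dots,n\}$ to $\{0,\dots,n\}$ without fixed points. By (A.9), $L_1\le x$ implies $\Xi(\bar w)\ge2^{-n}$.

Suppose first that $Y$ is independent of $X$, so that the ranks are uniform over permutations. The graph with edges $\{i,\phi(i)\}$ leaves none of $1,\dots,n$ isolated. It therefore contains a forest on $\{0,\dots,n\}$ with exactly $m=\lceil n/2\rceil$ edges. The ranks are determined by $n-m$ root values and the $m$ nonzero signed differences along these edges. The number of permutations for which the indicator equals one is thus at most
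$$n^{n-m}\,\frac{2^m(16n^2x)^m}{m!}\le n^n(64ex)^{n/2}.$$
Since $n!\ge(n/e)^n$, the conditional expectation of $\Xi(\bar w)$ given the covariates is at most $(2e)^n(64ex)^{n/2}$.

In general, the sample has density at most $M^n$ with respect to the independent case, where $M=\sup f$. Markov's inequality and a union bound give
$$P\{L_1^*(k)<x\}\le\big(8eMk\sqrt{64ex}\big)^n.$$
For $x=c/k^2$ and small $c$, this is at most $2^{-n}$. Sum over $k\le\bar k$. ∎

**Lemma A.5.** *Assume A1–A3 and B1–B2, and let $\log^2n\le k\le\bar k$. There is a parallel configuration with at most $k$ clusters and $L_1=O_p(k^{-2})$. Its bandwidth lies between two fixed positive multiples of $k/n$.*

*Proof.* Take $\theta$ from B2, and let $v$ be the length of the support of $V=\theta^\top Z$. By B1–B2, the conditional density of $V$ given $U$ lies between $1/(Mv)$ and $M/v$ for some $M\ge1$. Put
$$q=\lfloor(k-1)/4\rfloor,\qquad W=\lceil8M^3n/q^2\rceil,\qquad h=v/(qW).$$
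Cut the support into $W$ windows, each made of $q$ half-open cells of length $h$. The expected count in a cell is at most $q/(8M^2)$. Let $H$ be the event that no cell contains more than $q/(4M^2)$ observations. Chernoff's inequality gives $P(H)\to1$.

*Step 1: pairing.* Scan the observations of each window in increasing order of response, maintaining a queue. A new observation joins the queue if the queue is empty. Otherwise it is paired with the head of the queue, unless an earlier pair has already used the same unordered pair of cells. In that case it joins the queue.

Condition on all responses and window memberships. The cell memberships are then independent, and each cell has probability at most $M^2/q$. In a given window, let $\Lambda_j$ be the queue length after $j$ observations. Let $H_j$ be the event that no cell has received more than $q/(4M^2)$ of these observations.

On $H_j$, at most $q/(4M^2)$ cells are forbidden partners for the cell of the head. A nonempty queue thus grows with probability at most $1/4$ and shrinks otherwise. It follows that
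$$E\big[2^{\Lambda_{j+1}};H_{j+1}\big]\le\tfrac78E\big[2^{\Lambda_j};H_j\big]+2,$$
and hence $E[\Lambda_j;H]\le16$ for every $j$.

The sum of $|R_i-R_{i'}|$ over the pairs of a window is at most $\sum_{r=1}^n\Lambda_{j(r)}$, where $j(r)$ counts its observations of rank at most $r$. The numbers $j(r)$ are fixed by the conditioning. On $H$, this sum therefore has expectation at most $16n$, and the number of unpaired observations in the window has expectation at most 16.

*Step 2: labeling.* Number all cells consecutively. A pair occupying cells $c$ and $c+d$, with $0\le d<q$, has type $(d,\,c\bmod2)$. Give each of the $2q$ types two clusters, with intercepts $a$ and $a-dh$ for every level of $S$. Assign the member in cell $c$ to the first and its partner to the second. Place all unpaired observations in one further cluster. Separate the intercepts of the different types and of this last cluster widely. This uses at most $4q+1\le k$ clusters.

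Both indices of a pair lie in cell $c$ translated by $a$, so their distance is less than $h$. Distinct pairs of one type have distinct values of $c$ of the same parity, so they do not interact. Each paired observation is therefore predicted by its partner alone, with loss $|R_i-R_{i'}|/n$. We conclude that $E[L_1;H]\le48W/n=O(k^{-2})$. ∎

### A.4 Proof of Theorem 1

Let $\underline B=B_*$ in the parallel specification and $\underline B=B_0$ in the general one. Since $\alpha<3/5$, Lemmas A.2 and A.3 both apply to $k=\lceil xk_{sn}\rceil$ for each fixed $x>0$. The function $L_s^*$ is nonincreasing, so their bounds extend from finite grids to compact sets. Uniformly for $x=k/k_{sn}$ in a compact subset of $(0,\infty)$,
$$\frac{\underline B}{x}+x-o_p(1)\le\frac{k_{sn}}{\kappa_s}\,\mathrm{SPIC}_s(k)\le\frac{B_*}{x}+x+o_p(1).$$
The minimum of the middle term is thus at most $2\sqrt{B_*}+o_p(1)$.

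The middle term is always at least $x$. By monotonicity, it is at least $\underline B/x_0-o_p(1)$ on $x\le x_0$. Hence $\hat x=\hat k_s/k_{sn}$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. There, $\underline B/\hat x+\hat x\le2\sqrt{B_*}+o_p(1)$, which rearranges to
$$\big(\hat x-\sqrt{B_*}\big)^2\le B_*-\underline B+o_p(1).$$
Both assertions follow. ∎

### A.5 Proof of Theorem 2

Part (a) follows from Lemmas A.4 and A.5.

For the other parts, put $k_n=\max(n^{1-\alpha},\lambda_1^{-1/3})$. Apply Lemma A.5 with $k=\lceil Ck_n\rceil$, where $C$ is large enough for its bandwidth to satisfy (2.1). Since $k_n^{-2}\le k_n\lambda_1$,
$$L_1^*(\hat k_1)+\hat k_1\lambda_1=O_p(k_n\lambda_1). \tag{A.10}$$
In particular, $\hat k_1=O_p(k_n)$.

If $3/5\le\alpha\le11/15$, then $k_n=n^{1-\alpha}\le n^{2/5}$ for large $n$, so $k_n\lambda_1\le(\log n)/k_n$. By Lemma A.2 and monotonicity, with probability tending to one, $L_1^*(k)\ge c(\log^2n)/k_n$ for all $k\le n\underline h_n/\log^2n$. Comparison with (A.10) excludes these values of $k$ and proves (b).

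If $\alpha>11/15$, then $k_n=\lambda_1^{-1/3}$ for large $n$. Lemma A.4 and (A.10) give $\hat k_1^{-2}=O_p(k_n^{-2})$, which proves (c). ∎

### A.6 Proof of Theorem 3

*(a)* The hypothesis gives $L_1(\omega_{\tilde k})+\tilde k\lambda_1=O_p(1/k_{1n})$, so $\tilde k=O_p(k_{1n})$. For each fixed $x>0$, Lemma A.2 gives $k_{1n}L_1(\omega_k)\ge\kappa_1B_0/x-o_p(1)$ for all $k\le xk_{1n}$. Hence $k_{1n}/\tilde k=O_p(1)$.

For blocks of at most $\lceil n/k\rceil$ consecutive ranks with separated intercepts, Lemma A.1(iv) gives $L_1\le1/k+O\{k/(nh)\}$. This is $O(1/k)$ at $k=\lceil k_{1n}\rceil$, since $nh\ge h_ln^{4/5}$.

*(b)* Fix $k$, let $c_i$ be the $k$-means center assigned to observation $i$, and put $e_i=Y_i-\mu(S_i,\check\theta^\top Z_i)-c_i$. Compare the optimal centers with $k$ equally spaced centers on $[-\sqrt k,\sqrt k]$. As $\mu$ is bounded on the relevant compact set, C1 gives
$$\frac1n\sum_ie_i^2\le\varepsilon_k+o_p(1),$$
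where $\varepsilon_k\to0$ as $k\to\infty$.

Evaluate $L_1$ at $\bar{\mathcal G}^k$, with slope $\check\theta$ and widely separated intercepts for all clusters and levels. By uniform continuity of $\mu$, $w_{ij}>0$ implies $|Y_i-Y_j|\le|e_i|+|e_j|+o(1)$. In Lemma A.1(iv), separate the terms with $\max(|e_i|,|e_j|)\le\eta$ from the others. Bound the first kind by the Glivenko–Cantelli theorem, and the second by Lemma A.1(ii) and Markov's inequality. Condition (4.1) then gives, for every $\eta>0$,
$$L_1(\omega_k)\le\sup_y\{F(y+3\eta)-F(y)\}+(1+10/K_0)\,\varepsilon_k/\eta^2+o_p(1).$$
Thus, for each $\varepsilon>0$, some fixed $k$ has criterion value below $\varepsilon$ with probability tending to one. This uses only $\lambda_1\to0$. The minimum of the criterion is therefore $o_p(1)$.

Now fix $k_0$. For every sufficiently slowly diverging sequence $k_n$, Lemma A.2 gives $L_1^*(k_0)\ge L_1^*(k_n)\ge\kappa_1B_0/(2k_n)$ with probability tending to one. Since the divergence may be arbitrarily slow, $1/L_1^*(k_0)=O_p(1)$. The criterion is at least $L_1^*(k_0)$ on $k\le k_0$, so $P(\tilde k\le k_0)\to0$.

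*(c)* Fix $\theta\in\Theta$, and use the intercepts $(\ell-1)a_0/k$, $1\le\ell\le k$, for every level of $S$. Each observation has a label for which
$$t_i\in a_0\mathbb Z+\frac{a_0R_i}{2n}+\Big[0,\frac{a_0}{k}\Big).$$
If $|t_i-t_j|<h$, then $a_0(R_i-R_j)/(2n)$ is within $h+a_0/k$ of $a_0\mathbb Z$. Its absolute value is below $a_0/2$, so $|R_i-R_j|/n\le2h/a_0+2/k$.

Take $h=h_ln^{-1/5}$ and $k=\lceil n^{1/5}\rceil$. Lemma A.1(iv) gives $\mathrm{SPIC}_1(k)\le Cn^{-1/5}$. Lemma A.2 remains valid under restricted intercepts. With probability tending to one, it bounds the criterion below by $\kappa_1B_0/(2cn^{1/5})$ for all $k\le cn^{1/5}$. Any $c<\kappa_1B_0/(2C)$ gives the assertion. ∎
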